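# On Independence Atoms with Unary Functional and Unary Inclusion Dependencies: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannula, Kontinen and Link axiomatized finite and unrestricted implication for independence atoms, unary functional dependencies and unary inclusion dependencies over a single relation schema. They also showed that finite implication admits finite Armstrong relations, and that both problems are decidable in cubic time. We give a short, self-contained proof of these results. One explicit product construction serves both kinds of implication, and the same argument proves the rules complete and the decision procedure correct. The proof uses no chase and no earlier completeness theorem.

## 1 Introduction

Data dependencies state which instances of a database schema are meaningful. The basic reasoning task is the implication problem: does every instance that satisfies a finite set $\Sigma$ of dependencies also satisfy a further dependency $\sigma$? The problem has a finite and an unrestricted version, according to whether infinite instances are admitted.

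For functional and inclusion dependencies together, both versions are undecidable [1, 9]. Cosmadakis, Kanellakis and Vardi [2] showed that both become tractable, while remaining different, when the inclusion dependencies are unary. Independence atoms (IAs) alone are also tractable. This was shown by Geiger, Paz and Pearl [4] for probability distributions, and by Kontinen, Link and Väänänen [8] for relations.

Hannula, Kontinen and Link [5] combined IAs of any arity with unary functional dependencies (UFDs) and unary inclusion dependencies (UINDs) over one relation schema. Their main result [5, Theorems 18, 22 and 29] gives complete rules and cubic-time algorithms for both implication problems, and finite Armstrong relations for finite implication. Hirvonen has since adapted the method of [2] to probabilistic dependencies [6], and extended the rules of [5] for finite implication to relations annotated over certain semirings [7]. We know of no simplification of the original proof.

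In this article we reprove the main result of [5] in full. The simplification has three sources.

1. **One explicit relation.** We write down a relation with free numerical parameters that satisfies exactly the right UFDs and IAs for every choice of the parameters. This replaces the chase and the separate elimination of constant attributes in [5, Lemma 12 and Theorem 13].
2. **One construction for both problems.** UINDs only require suitable column sizes, which the parameters control. For unrestricted implication we make the parameters infinite. This removes the appeal to the theorem of [2] on embedded implicational dependencies [5, Theorem 17]. For finite implication we take common multiples. This replaces the repeated rebuilding and rechecking of the relation in [5, Lemma 21].
3. **One cycle of implications.** We build the relation from the output of the algorithm instead of from the deductive closure of $\Sigma$. The separate proof that this output is closed under the rules [5, Theorem 29] is then unnecessary.

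Several ingredients come from earlier work, although we prove all that we use. The two-coloured graph, and the plan of equalizing column sizes and then renaming values, are from [2]. Our preprocessing is essentially Algorithm 2 of [5]. Storing in a column the data of all attributes it determines, and the derived rule in the proof of Lemma 5, are also from [5]. The procedure Split is a form of the membership algorithm of [4, 8]. Our factors play the role of the parity distributions of [4], and products are a classical source of Armstrong relations [3].

**Organization.** Section 2 gives an example, and Section 3 fixes the definitions and rules. Section 4 proves completeness and constructs the Armstrong relations. Section 5 derives the time bounds, and Section 6 concludes.

## 2 A Motivating Example

Let $\Sigma=\{A\to B,\ A\subseteq B,\ B\perp C\}$. By the first dependency, column $A$ has at least as many values as column $B$. By the second, it has at most as many. In a finite relation the function from $A$-values to $B$-values is therefore a bijection, so $B\perp C$ yields $A\perp C$.

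We will see that this conclusion fails for infinite relations. The example suggests treating UINDs mainly as constraints on column sizes, and that is what the proof does.

## 3 Preliminaries

Fix a finite non-empty set $R$ of attributes. We write $XY$ for $X\cup Y$ and $A$ for $\{A\}$. All attributes share an infinite domain, into which we tacitly embed any countable set of values. A *relation* $r$ is a non-empty set of functions, called *tuples*, from $R$ to the domain. We write $t(X)$ for the restriction of $t$ to $X$, and $r(A)$ for the set of values in column $A$.

We consider three kinds of *dependencies*.

- A UFD $X\to Y$, where $|X|,|Y|\le 1$, holds in $r$ if any two tuples that agree on $X$ agree on $Y$.
- A UIND $A\subseteq B$ holds in $r$ if $r(A)\subseteq r(B)$.
- An IA $X\perp Y$, where $X,Y\subseteq R$ may overlap, holds in $r$ if for all $t,t'\in r$ some tuple of $r$ agrees with $t$ on $X$ and with $t'$ on $Y$.

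A set $\Sigma$ *(finitely) implies* $\sigma$ if every (finite) relation satisfying $\Sigma$ satisfies $\sigma$. An *Armstrong relation* for $\Sigma$ with respect to (finite) implication satisfies exactly the dependencies that $\Sigma$ (finitely) implies.

**Axiomatizations.** Table 1 lists the rules of [5]. The system $\mathfrak U$ consists of the first ten rules together with UI3 and UI4. The system $\mathfrak F$ consists of the first ten rules together with all the cycle rules $\mathrm C_n$, $n\ge1$. Attributes in a rule need not be distinct.

| Rule | Premises | Conclusion |
|---|---|---|
| I1 | none | $\emptyset\perp X$ |
| I2 | $X\perp Y$ | $Y\perp X$ |
| I3 | $X\perp YZ$ | $X\perp Y$ |
| I4 | $X\perp Y,\ XY\perp Z$ | $X\perp YZ$ |
| F1 | none | $XY\to Y$ |
| F2 | $X\to Y,\ Y\to Z$ | $X\to Z$ |
| FI1 | $X\perp Y,\ X\to Y$ | $\emptyset\to Y$ |
| FI2 | $X\perp YZ,\ Z\to V$ | $X\perp YZV$ |
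| U1 | none | $A\subseteq A$ |
| U2 | $A\subseteq B,\ B\subseteq C$ | $A\subseteq C$ |
| UI3 | $A\subseteq B,\ B\perp B$ | $B\subseteq A$ |
| UI4 | $A\subseteq B,\ B\perp B$ | $A\perp A$ |
| $\mathrm C_n$ | $A_1\to A_2,\ A_2\supseteq A_3,\ \dots,\ A_{2n-1}\to A_{2n},\ A_{2n}\supseteq A_1$ | the converse of each premise |

*Table 1. Inference rules. All functional dependencies in them are UFDs.*

**Theorem 1.** *The system $\mathfrak U$ is sound for unrestricted implication, and $\mathfrak F$ is sound for finite implication.*

*Proof.* The premises of $\mathrm C_n$ give $|r(A_1)|\ge|r(A_2)|\ge\dots\ge|r(A_1)|$. A surjection or an inclusion between finite sets of equal size is a bijection, so the converses hold. The other rules are immediate from the definitions, since $B\perp B$ says that column $B$ has exactly one value. ∎

## 4 Independence Atoms with Unary Functional and Inclusion Dependencies

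Fix a set $\Sigma$ of dependencies over $R$. We treat the *finite case* and the *unrestricted case* together. "Derivable" means derivable from $\Sigma$ in $\mathfrak F$ or in $\mathfrak U$, respectively.

### 4.1 A Criterion for Implication

Start with the directed graph on $R$ that has a red edge from $A$ to $B$ for each $A\to B$ in $\Sigma$, and a black edge from $A$ to $B$ for each $B\subseteq A$ in $\Sigma$. We identify edges with the dependencies they express. To *reverse* an edge is to add the opposite edge of the same colour. Paths may have length zero. Paths and cycles may mix colours unless a colour is named.

**Definition 2.** The graph $G$ and the set $K$ of *constants* are obtained in three steps.

1. In the finite case only, reverse every edge that lies on a cycle.
2. Call $A$ a *seed* if $\emptyset\to A$ is in $\Sigma$, or if for some $U\perp V$ in $\Sigma$ there are red paths to $A$ from both $U$ and $V$. Let $K$ be the set of attributes reachable from seeds.
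3. Reverse every black edge inside $K$.

For $X\subseteq R$, let $X^+$ be the set of attributes **outside $K$** that are reachable from $X$ by red paths in $G$. Let $h(A)$ be the number of attributes reachable from $A$ in $G$.

We record three properties.

- **(G1)** No edge leaves $K$. Hence $A^+=\emptyset$ for $A\in K$, whereas $A\in A^+$ for $A\notin K$.
- **(G2)** $U^+\cap V^+=\emptyset$ for every $U\perp V$ in $\Sigma$.
- **(G3)** In the finite case, suppose that a path of one colour leads from $B$ to $A\notin K$. Then either $h(A)<h(B)$, or $h(A)=h(B)$ and a path of the same colour leads back.

The first two are immediate from the definition. For (G3), everything reachable from $A$ is reachable from $B$. So $h(A)\le h(B)$, and equality puts the path on a closed walk through $A$. By (G1) this walk avoids $K$, so it uses no edge added in step 3. Step 1 does not change reachability, so after that step every edge of the walk has its opposite.

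**Definition 3.** An IA $X\perp Y$ *cuts* a set $S$ if $S\subseteq X^+Y^+$ and $S$ meets both $X^+$ and $Y^+$. A *block* is a non-empty subset of $R\setminus K$ that no IA in $\Sigma$ cuts. The following dependencies are *accepted*:

- $X\to Y$, if $Y^+\subseteq X^+$;
- $A\subseteq B$, if $G$ has a black path from $B$ to $A$;
- $X\perp Y$, if it cuts no block.

Every member of $\Sigma$ is accepted. Blocks may overlap, and by (G2) every singleton outside $K$ is a block. We will show that the accepted dependencies are exactly the implied ones.

### 4.2 Deductions

By I2 and I3 we may *shrink* either side of a derivable IA. By I2 and FI2 we may *extend* a side by $B$ whenever we can derive $\emptyset\to B$, or $A\to B$ for some $A$ on that side.

**Lemma 4.** *The following are derivable: $\emptyset\to A$ for each $A\in K$; $U^+\perp V^+$ for each $U\perp V$ in $\Sigma$; and every accepted UFD and UIND.*

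*Proof.* From $A\perp A$ we get $\emptyset\to A$ by F1 and FI1. Conversely, $\emptyset\to A$ extends $\emptyset\perp A$ to $A\perp A$.

The rules UI3 and UI4 can be simulated in $\mathfrak F$. Indeed, assume $A\subseteq B$ and $B\perp B$. Then $A\to\emptyset$ and $\emptyset\to B$ give $A\to B$. Rule $\mathrm C_1$ gives $B\subseteq A$ and $B\to A$, whence $\emptyset\to A$ and $A\perp A$.

The edges added in step 1 are derivable by the cycle rules, after inserting trivial dependencies $A\to A$ and $A\supseteq A$ to make the colours alternate. Thus all red edges are derivable. Extend any $U\perp V$ in $\Sigma$ along red paths and then shrink it. This gives $U^+\perp V^+$, and also $A\perp A$ for each seed $A$ arising from $U\perp V$.

Hence $\emptyset\to A$ is derivable for every seed. This property passes along red edges by F2 and along black edges by UI4, so it holds throughout $K$. The edges added in step 3 now follow by UI3.

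All edges of $G$ are therefore derivable, and accepted UINDs follow by U1 and U2. Let $X\to Y$ be accepted. If $Y\subseteq K$, compose $X\to\emptyset$ with $\emptyset\to Y$. Otherwise $Y\subseteq Y^+\subseteq X^+$, and we apply F1 and F2 along a red path. ∎

Given an IA $X\perp Y$, define the following procedure on sets $S\subseteq X^+Y^+$.

> **Split$(S)$.** If $X\perp Y$ does not cut $S$, succeed. Otherwise, look for an IA $U\perp V$ in $\Sigma$ that cuts $S$. If there is none, fail. If there is one, call Split$(S\cap U^+)$ and Split$(S\cap V^+)$, and succeed exactly when both succeed.

By (G2), the two new sets partition $S$ into non-empty parts, so the procedure terminates.

**Lemma 5.** *If Split$(X^+Y^+)$ fails, then $X\perp Y$ is not accepted. If it succeeds, then $X\perp Y$ is derivable.*

*Proof.* A failure originates at a block that $X\perp Y$ cuts. This proves the first claim.

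For the second, we show by induction on $|S|$ that $(S\cap X^+)\perp(S\cap Y^+)$ is derivable whenever Split$(S)$ succeeds. If $X\perp Y$ does not cut $S$, one side is empty, and I1 and I2 suffice. Otherwise let $S_1,S_2$ be the two parts, and put $X_j=S_j\cap X^+$ and $Y_j=S_j\cap Y^+$. By induction, and by shrinking $U^+\perp V^+$, we have
$$X_1\perp Y_1,\qquad X_2\perp Y_2,\qquad X_1Y_1\perp X_2Y_2 .$$
Rules I2 and I4 give $X_1\perp Y_1Y_2X_2$ and $X_2\perp Y_1Y_2X_1$. The latter shrinks to $X_2\perp Y_1Y_2$. Applying I4 to $Y_1Y_2\perp X_2$ and $Y_1Y_2X_2\perp X_1$, and then I2, gives $X_1X_2\perp Y_1Y_2$. This completes the induction.

In particular, $X^+\perp Y^+$ is derivable. Extend both sides by $K$ and shrink to $X\perp Y$. ∎

### 4.3 Armstrong Relations

Give each block $S$ a parameter $m_S\in\{2,3,\dots\}\cup\{\infty\}$. With $\mathbb N=\{0,1,\dots\}$, let
$$P_S=\{\,p:S\to\mathbb N \mid p\le m_S \text{ everywhere, and } p \text{ is not identically } 0\,\}.$$
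A *state* is a family $x=(x_S)_S$ with $x_S\in P_S$ for every block $S$. Column $A$ records the part of a state that lies over $A^+$:
$$t_x(A)=\bigl(x_S|_{S\cap A^+}\bigr)_S,\qquad r=\{t_x\mid x\text{ is a state}\}.$$
The relation $r$ is non-empty and countable, and it is finite if all parameters are finite. Since $X^+=\bigcup_{A\in X}A^+$, we have
$$t_x(X)=t_y(X)\iff x_S\text{ and }y_S\text{ agree on }S\cap X^+\text{ for every block }S.\tag{$*$}$$

**Lemma 6.** *For every choice of the parameters, $r$ satisfies a UFD or an IA if and only if that dependency is accepted.*

*Proof.* If $Y^+\subseteq X^+$, then $X\to Y$ holds by $(*)$. If $B\in Y^+\setminus X^+$, then two states that differ only at the block $\{B\}$ violate $X\to Y$.

Suppose that $X\perp Y$ cuts no block. Singletons outside $K$ are blocks, so $X^+\cap Y^+=\emptyset$. Given states $x$ and $y$, let $z_S$ equal $x_S$ on $S\cap X^+$, equal $y_S$ on $S\cap Y^+$, and equal $1$ elsewhere. As $S$ is not cut, $z_S$ is $x_S$, or is $y_S$, or takes the value $1$. So $z$ is a state, and $t_z$ agrees with $t_x$ on $X$ and with $t_y$ on $Y$.

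Suppose that $X\perp Y$ cuts a block $S$. Choose states $x,y$ such that $x_S$ is $1$ on $S\cap Y^+$ and $0$ elsewhere, while $y_S$ is $2$ on $S\cap X^+$ and $0$ elsewhere. Assume that some $t_z$ agrees with $t_x$ on $X$ and with $t_y$ on $Y$. On $S\cap X^+\cap Y^+$ the function $z_S$ would be both $1$ and $2$, so this set is empty. But then $z_S$ vanishes on both $S\cap X^+$ and $S\cap Y^+$, and these cover $S$. This contradicts $z_S\in P_S$. ∎

We now use the parameters to set the column sizes $n(A)=|r(A)|$. The components of a state are chosen independently, so
$$n(A)=\prod_S\bigl|\{\,p|_{S\cap A^+} : p\in P_S\,\}\bigr| .$$
Thus attributes with the same $A^+$ have the same size, and $n(A)=1$ for $A\in K$. A singleton block $\{B\}$ contributes the factor $m_{\{B\}}$ if $B\in A^+$, and the factor $1$ otherwise.

In the unrestricted case we set every parameter to $\infty$, so that $n(A)=\infty$ for all $A\notin K$. In the finite case we use the next lemma.

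**Lemma 7.** *In the finite case there are finite parameters and integers $N_0=0$ and $N_k\ge N_{k-1}+|R|$, for $1\le k\le|R|$, such that $n(A)=N_{h(A)}$ for all $A\notin K$.*

*Proof.* Let *level $k$* consist of the attributes $A\notin K$ with $h(A)=k$. Start with all parameters equal to $2$, and treat $k=1,\dots,|R|$ in order. Choose a common multiple $N_k\ge N_{k-1}+|R|$ of the current sizes on level $k$. As long as some $A$ on this level has $n(A)\ne N_k$, multiply $m_{\{A\}}$ by $N_k/n(A)$.

This changes $n(B)$ only if $A\in B^+$. By (G3), such a $B$ either lies on a higher level, or lies on level $k$ and has $B^+=A^+$. In the second case $n(B)$ becomes $N_k$ together with $n(A)$. So lower levels are untouched, and each size on level $k$ either stays as it was or becomes $N_k$. In particular, all multipliers are integers and the loop ends. ∎

A bijective renaming of the values within each column affects neither UFDs nor IAs. We use this freedom to obtain the UINDs.

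**Lemma 8.** *With the parameters chosen above, the values in each column of $r$ can be renamed so that exactly the accepted UINDs hold.*

*Proof.* Let $L(A)$ be the set of strongly connected components of the black subgraph of $G$ that are reachable from $A$ by black paths. Then $A\subseteq B$ is accepted if and only if $L(A)\subseteq L(B)$.

Put $e(A)=n(A)-|L(A)|$. For $A\in K$, (G1) and step 3 give $|L(A)|=1$, so $e(A)=0$. For $A\notin K$ we have $n(A)\ge|R|$, so $0\le e(A)\le\infty$. We may therefore map column $A$ bijectively onto the disjoint union
$$L(A)\ \sqcup\ \{j\in\mathbb N\mid j<e(A)\}.$$
Now $A\subseteq B$ holds if and only if $L(A)\subseteq L(B)$ and $e(A)\le e(B)$. It remains to show that a black path from $B$ to $A$ forces $e(A)\le e(B)$.

This is clear if $A\in K$. Otherwise $B\notin K$ by (G1), so in the unrestricted case $e(B)=\infty$. In the finite case apply (G3). If $h(A)=h(B)$, then $n(A)=n(B)$ and $L(A)=L(B)$, so $e(A)=e(B)$. If $h(A)<h(B)$, then $e(A)\le n(A)\le n(B)-|R|\le e(B)$. ∎

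### 4.4 Unrestricted and Finite Implication

**Theorem 9.** *For UFDs, UINDs and IAs over one relation schema, $\mathfrak U$ is sound and complete for unrestricted implication, and $\mathfrak F$ is sound and complete for finite implication. Every set $\Sigma$ of such dependencies has a countable Armstrong relation with respect to unrestricted implication, and a finite one with respect to finite implication. In each case the implied dependencies are exactly the accepted ones.*

*Proof.* Let $r_\Sigma$ be the renamed relation, which is finite in the finite case. By Lemmas 6 and 8 it satisfies exactly the accepted dependencies. In particular, it satisfies $\Sigma$. Together with Lemmas 4 and 5 and Theorem 1, this gives, for every $\sigma$,
$$\sigma\text{ accepted}\ \Rightarrow\ \sigma\text{ derivable}\ \Rightarrow\ \sigma\text{ (finitely) implied}\ \Rightarrow\ r_\Sigma\models\sigma\ \Rightarrow\ \sigma\text{ accepted}.$$
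So the four conditions are equivalent. ∎

**Example 10.** For the set $\Sigma$ of Section 2 we have $K=\emptyset$, $A^+=AB$ and $C^+=C$. In the finite case $B^+=AB$. The blocks are then $A$, $B$, $C$ and $AB$, and $A\perp C$ cuts none of them. In the unrestricted case $B^+=B$, so $AC$ is a block, and $A\perp C$ cuts it. Hence finite and unrestricted implication differ.

## 5 Complexity Results

By Theorem 9 it suffices to test acceptance, which needs neither the relation nor a list of the blocks. Let $\Sigma_{\rm IA}$ and $\Sigma_{\rm UFD}$ be the sets of IAs and UFDs in $\Sigma$, and let $\ell$ be the length of the input $(\Sigma,\sigma)$. The bounds below are those of [5, Theorem 29], with the time $\ell$ for reading the input made explicit. This term absorbs the number of UINDs.

**Theorem 11.** *For UFDs, UINDs and IAs over $R$, both finite and unrestricted implication of $\sigma$ by $\Sigma$ are decidable in time*

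- $O(\ell+|\Sigma_{\rm IA}|\cdot|\Sigma_{\rm UFD}|)$ *if $\sigma$ is a UFD or a UIND;*
- $O(\ell+|\Sigma_{\rm IA}|\cdot(|\Sigma_{\rm UFD}|+|R|^2))$ *if $\sigma$ is an IA.*

*Proof.* Attributes absent from the input are isolated in $G$ and need not be visited. Step 1 of Definition 2 is a computation of strongly connected components and takes time $O(\ell)$. There are at most $2|\Sigma_{\rm UFD}|$ red edges, so the two red searches for an IA $U\perp V$ take time $O(1+|U|+|V|+|\Sigma_{\rm UFD}|)$. These searches yield the seeds. One further search yields $K$, and step 3 takes linear time. Thus $G$, $K$ and all the sets $U^+,V^+$ are found within the first bound. A UFD or UIND is then tested by at most two more searches.

For $\sigma=X\perp Y$, compute $X^+$ and $Y^+$ and run Split$(X^+Y^+)$. By Lemma 5 and Theorem 9, it succeeds exactly when $\sigma$ is implied. If $\Sigma_{\rm IA}=\emptyset$, there is a single call, of cost $O(\ell)$. Otherwise each call costs $O(|\Sigma_{\rm IA}|\cdot|R|)$ when sets are stored as bit vectors. Every branching partitions a set into two non-empty parts, so there are fewer than $2|R|$ calls. ∎

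## 6 Conclusion and Outlook

The two axiomatizations, the Armstrong relations and the decision procedures all follow from comparing one combinatorial criterion with one product relation. The constructions for finite and unrestricted implication differ only in the reversal of cycles and in the choice of parameters.

The proof uses the unarity of functional dependencies through the identity $X^+=\bigcup_{A\in X}A^+$ behind $(*)$, so it does not extend as it stands to larger left-hand sides. We have also made no attempt to keep the Armstrong relation small, and there can be exponentially many blocks. It would be interesting to know how small such relations can be for this class.
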